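# On the Expressivity of Recurrent Neural Cascades with Local Identities and Vanishing Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent Neural Cascades (RNC) are recurrent networks whose neurons depend on one another acyclically. Knorozova and Ronca showed that their subclass RNC₊ with positive recurrent weights recognises a language with an identity letter only if the language is star-free. Their argument presupposes, in effect, a constant margin between accepting and rejecting outputs. We weaken each of these hypotheses. The identity letter can be replaced by *local identities*, meaning that every finite set of contexts admits a non-empty string that has no effect in them. Alternatively, given one identity string, the margin may vanish at any subpolynomial rate. This rate is optimal: $\Theta(\log(1/\varepsilon))$ neurons are necessary and sufficient to recognise a non-regular language with an identity letter and margin $\Omega(T^{-\varepsilon})$ on inputs of length $T$. We also strengthen the structural conclusion, by showing that at constant margin the neurons can be replaced by *order-preserving* three-state semiautomata. This gives tight lower bounds on the number of neurons, exponentially larger than the previous ones. Finally, a single neuron recognises a non-regular language with constant margin. This settles the question of whether RNC₊ goes beyond the regular languages.

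## 1 Introduction

In a Recurrent Neural Cascade (RNC), the recurrent neurons are linearly ordered, and each one reads only the input, its own state, and the states of earlier neurons. The architecture arises in constructive learning methods such as recurrent cascade correlation (Fahlman 1990). It is also the neural counterpart of the cascade product of automata.

**Expressivity.** Giles et al. (1995) found regular languages that these networks cannot recognise. Knorozova and Ronca (2024a) proved that the regular languages recognised by RNC₊, the tanh cascades with positive recurrent weights, are the star-free ones. They then showed that a language with an identity letter that is recognised by RNC₊ must be regular (Knorozova and Ronca 2024b). Their proof turns $n$ neurons into a cascade of $n$ three-state semiautomata.

This leaves three issues open. First, nothing is known about non-regular languages without an identity letter, which the authors name as their main open question. Second, the proof needs the output to be read continuously at limits of reachable states, so it does not cover networks whose decisions become less clear-cut on longer inputs. Third, three-state cascades can count modulo three whereas RNC₊ cannot, so the structural correspondence loses information.

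**Our contribution.** We address all three issues.

1. The theorem remains true when the identity letter is replaced by local identities (Theorem 2). Some hypothesis on the language is needed, since one neuron recognises $\{a^kba^{3k}\mid k\ge0\}$ (Theorem 5).
2. Given an identity string, star-freeness and the bound of $3^n$ states persist for every subpolynomial margin (Theorem 3). They fail for margin $T^{-\varepsilon}$, however small $\varepsilon>0$ is (Theorem 6).
3. The three-state components can be chosen order-preserving (Theorem 2). It follows that counting to $m$ takes exactly $\lceil m/2\rceil$ neurons, whereas the earlier correspondence yields only $\Omega(\log m)$ (Theorem 7).

The following languages have no identity letter. We show that no RNC recognises them with constant margin.

**Example 1 (Brackets).** In the language of balanced brackets, the string $()$ can be inserted anywhere without affecting membership.

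**Example 2 (Arithmetic).** Let $\alpha>0$ be irrational. Accept a string with $i$ letters $a$ and $j$ letters $b$ when $i-\alpha j>1/2$. The values $i-\alpha j$ are dense, so every non-empty string affects membership in some context. However, they never equal $1/2$. Hence, in any finite set of contexts, $a^pb^q$ has no effect once $|p-\alpha q|$ is small enough.

Technically, the earlier proof iterates the identity letter until the state converges. With local identities there is no single string to iterate. We instead find an idempotent in a compact semigroup of limit transformations, and we bound its image by a cross-ratio inequality for tanh.

## 2 Preliminaries

For a tuple $z$, we write $z_{<i}=\langle z_1,\dots,z_{i-1}\rangle$, and similarly $z_{\le i}$. Alphabets may be infinite, except that languages are over finite alphabets.

### 2.1 Recurrent Neural Cascades

An *RNC* $N$ with $n$ neurons over an alphabet $\Sigma$ has an initial state $z^{\rm init}\in\mathbb R^n$, an output function $h:\mathbb R^n\to\mathbb R^b$, and for each letter $\sigma$ a transformation $f_\sigma$ given by
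$$f_\sigma(z)_i=\tanh\big(w_iz_i+\beta_i(\sigma,z_{<i})\big).$$
It is an *RNC₊* if all the *recurrent weights* $w_i$ are positive. For $s=\sigma_1\dots\sigma_\ell$, we write $f_s=f_{\sigma_\ell}\circ\dots\circ f_{\sigma_1}$ and $N(s)=h(f_s(z^{\rm init}))$.

The functions $\beta_i$ and $h$ are feedforward networks. Our impossibility results use only that $\beta_i(\sigma,\cdot)$ and $h$ are locally Lipschitz, and Theorem 2 uses only continuity. Our constructions use one-hot letters and affine, ReLU, and tanh units.

If $z_{<i}$ is fixed, the map $z_i\mapsto f_s(z)_i$ is a composition of $|s|$ maps of the form $\xi\mapsto\tanh(w_i\xi+v)$. We call it a *fibre map* of $f_s$.

A map $g$ from a subset of $\mathbb R^n$ to itself is *triangular* if each $g(z)_i$ depends only on $z_{\le i}$. It is *monotone* if, in addition, $g(z)_i$ is non-decreasing in $z_i$ for fixed $z_{<i}$. Both properties are preserved by composition and by pointwise limits. Every $f_s$ is triangular. It is monotone if the weights are positive or $|s|$ is even.

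### 2.2 Automata

A *cascade of $n$ three-state semiautomata* has state set $\{1,2,3\}^n$, and each letter acts on it by a triangular map. The cascade is *monotone* if all these maps are monotone. Adding an initial state and an output function gives an automaton, which implements a function on strings.

### 2.3 Classes of Languages and Functions

We identify a language with its indicator function. The *residual* of $F:\Sigma^*\to\Gamma$ at $x$ is the function $F_x(y)=F(xy)$. The function $F$ is *regular* if it has finitely many residuals, and their number is then the size of its minimal automaton. It is *aperiodic* if, for some $m$, the equality $F(xu^my)=F(xu^{m+1}y)$ holds for all strings $x,u,y$. A language is star-free if and only if it is regular and aperiodic (Schützenberger 1965).

## 3 Expressivity of RNC

We fix the setting in Section 3.1 and recall the known results in Section 3.2. Section 3.3 defines local identities. Sections 3.4 and 3.5 state our results.

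### 3.1 Setting

**Definition 1.** An RNC $N$ *implements* $F:\Sigma^*\to\Gamma$ if $F(s)$ is determined by $N(s)$. Its *margin* is
$$\mu(T)=\inf\{\|N(s)-N(s')\| : |s|,|s'|\le T,\ F(s)\ne F(s')\}.$$
The margin is *constant* if $\inf_T\mu(T)>0$. It is *subpolynomial* if $T^\varepsilon\mu(T)\to\infty$ for every $\varepsilon>0$.

Knorozova and Ronca use real inputs and outputs, related to letters by continuous symbol groundings. Choosing one real input for each letter gives a network in our sense.

Their proof evaluates a continuous homomorphism at limits of state sequences, and so it takes these limits to be states. We read this as the assumption that the state set is closed. The reachable outputs then lie in a compact set on which the output grounding is locally constant, and hence the margin is constant. Conversely, with constant margin the grounding extends continuously to the closure of the reachable outputs. Theorem 6 shows that an assumption of this kind cannot be omitted.

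### 3.2 Existing Expressivity Results

A letter $e$ is an *identity letter* for $F$ if $F(xey)=F(xy)$ for all strings $x,y$.

**Theorem 1 (Knorozova and Ronca 2024a; 2024b).** *Every star-free language is recognised by an RNC₊ with constant margin. If a function with an identity letter is implemented with constant margin by an RNC₊ with $n$ neurons, then it is implemented by a cascade of $n$ three-state semiautomata. If such a function is a language, it is star-free.*

We rely only on the first sentence. The margin there is constant because the construction represents the two states of each flip-flop by disjoint closed intervals.

### 3.3 Languages and Functions with Local Identities

**Definition 2.** A non-empty string $e$ is an *identity string* for $F$ if $F(xey)=F(xy)$ for all strings $x,y$.

**Definition 3.** A function $F$ has *local identities on* $P\subseteq\Sigma^*$ if, for every finite $C\subseteq P\times\Sigma^*$, there is a non-empty string $e$ such that $F(xey)=F(xy)$ for all $(x,y)\in C$. When $P=\Sigma^*$, we say that $F$ has *local identities*.

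The string $e$ may depend on $C$, and its length is unrestricted. Example 1 has an identity string but no identity letter. Example 2 has local identities but no identity string. The next example shows the use of $P$.

**Example 3 (Waiting).** The language $\{a^kb^ja^{3k}\mid k\ge0,\ j\ge1\}$ has local identities on $P=a^*b$, with $e=b$. The strings in $P$ have pairwise distinct residuals.

### 3.4 Our Core Results

Our core results allow recurrent weights of any sign. We say that the *sign condition* holds if the weights are positive, or if $F$ has an identity string of odd length, such as an identity letter.

**Theorem 2.** *Let $F$ be implemented with constant margin by an RNC with $n$ neurons.*

1. *If $F$ has local identities on $P$, then $|\{F_x\mid x\in P\}|\le3^n$.*
2. *If $F$ has local identities, then $F$ is implemented by a cascade of $n$ three-state semiautomata. Under the sign condition, the cascade can be chosen monotone.*

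*Proof.* See Section 4. ∎

Monotonicity gives aperiodicity with an explicit exponent.

**Proposition 1.** *If $F$ is implemented by a monotone cascade of $n$ three-state semiautomata, then $F(xu^{2n}y)=F(xu^{2n+1}y)$ for all strings $x,u,y$.*

*Proof.* Every orbit of a non-decreasing map $g$ on $\{1,2,3\}$ is monotone, so $g^3=g^2$. Suppose that, after $2(i-1)$ copies of $u$, the first $i-1$ components are in a state fixed by $u$. Each further copy then applies the same non-decreasing map to component $i$. After two more copies, that component is fixed as well. The claim follows by induction on $i$. ∎

The second core result lets the margin vanish. Let $\alpha_n=3^{1-n}/2$.

**Theorem 3.** *Let $F$ have an identity string, and let it be implemented by an RNC with $n$ neurons whose margin is not $O(T^{-\alpha_n})$. Then $F$ has at most $3^n$ residuals. Under the sign condition, $F$ is also aperiodic.*

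*Proof.* See Section 5. ∎

### 3.5 Our Expressivity Results

**Theorem 4.** *Let $L$ be a language.*

1. *If $L$ has local identities, then it is recognised by an RNC₊ with constant margin if and only if it is star-free.*
2. *If $L$ has an identity string, then it is recognised by an RNC₊ with subpolynomial margin if and only if it is star-free. If the string has odd length, the same holds for RNC.*

*Proof.* Sufficiency follows from Theorem 1. Necessity follows from Theorem 2 and Proposition 1 in the first case, and from Theorem 3 in the second. ∎

By Theorem 2, no RNC recognises any of Examples 1–3 with constant margin. By Theorem 3, no RNC recognises Example 1 with subpolynomial margin.

The next two theorems show that the hypothesis on the language cannot be dropped, and that the subpolynomial rate cannot be relaxed to any polynomial one.

**Theorem 5.** *The non-regular language $\{a^kba^{3k}\mid k\ge0\}$ is recognised with constant margin by an RNC₊ with one neuron and affine input and output functions.*

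*Proof.* See Section 6.1. ∎

**Theorem 6.** *Let $L$ consist of the strings over $\{a,b,e\}$ that become $a^kb^m$ with $m\ge k$ when every $e$ is deleted. For every integer $J\ge1$, an RNC₊ with $2J+8$ neurons recognises $L$ with margin $\Omega(T^{-\varepsilon})$, where $\varepsilon=2^{1-J}$.*

*Proof.* See Section 6.2. ∎

This language is not regular, and $e$ is an identity letter for it. Thus Theorems 3 and 6 give bounds that match up to a constant factor.

**Corollary 1.** *For $0<\varepsilon\le1/2$, let $n(\varepsilon)$ be the least number of neurons in an RNC₊ that recognises a non-regular language with an identity letter and margin $\Omega(T^{-\varepsilon})$. Then*
$$1+\log_3\frac1{2\varepsilon}\ \le\ n(\varepsilon)\ \le\ 2\Big\lceil\log_2\frac1\varepsilon\Big\rceil+10 .$$

Finally, we obtain exact succinctness bounds.

**Theorem 7.** *The following hold for recognition with constant margin.*

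1. *For $m\ge1$, the least number of neurons needed for the strings over $\{a,e\}$ with at least $m$ letters $a$ is $\lceil m/2\rceil$, both for RNC and for RNC₊.*
2. *For every $n$, an RNC₊ with $n$ neurons recognises a language that has an identity letter and $3^n$ residuals.*

*Proof.* The first language separates $a^{m-1}$ from $a^m$. By Theorem 2 and Proposition 1, an RNC with $n$ neurons can recognise it only if $2n\ge m$.

For the constructions, let $q>0$ satisfy $\tanh(2q)=q$. Consider the neuron $\xi\mapsto\tanh(2\xi+2qv)$ with $v\in\{0,1\}$, started at $-q$. Its three *levels* are $\{-q\}$, $\{0\}$, and $[q,1]$. Input $v=0$ preserves each level. Input $v=1$ advances the first two levels by one and preserves the third. One ReLU layer computes the indicator of the third level.

For the first claim, let neuron $i$ advance when the letter is $a$ and either $i=1$ or neuron $i-1$ is at its third level. The levels of $n$ neurons then determine the number of letters $a$, truncated at $2n$.

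For the second claim, use letters $e,a_1,\dots,a_n$, and let neuron $i$ advance on $a_i$. This recognises the strings containing every $a_i$ at least twice, a language with $3^n$ residuals. In both cases, taking the state as the output gives margin at least $q$. ∎

An unrestricted three-state cascade recognises the first language with $O(\log m)$ components, using a ternary counter and a latch. Hence the lower bound cannot be derived from Theorem 1.

## 4 Proof of Theorem 2

### 4.1 Context

Let $K$ be the closure of the set of reachable states. It is compact, and every $f_s$ maps $K$ to itself.

The function $h$ is uniformly continuous on $K$, and the margin is constant. So there is $\delta>0$ such that two strings have the same value under $F$ whenever their states are closer than $\delta$. For $z\in K$, let $o(z)=F(s)$ for any string $s$ whose state is closer than $\delta/3$ to $z$. The function $o$ is well defined, and $o(z)=o(z')$ whenever $\|z-z'\|<\delta/3$.

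For a string $x$, let
$$K_x=\{z\in K\mid o(f_y(z))=F(xy)\text{ for every string }y\}.$$
This set is closed, contains $f_x(z^{\rm init})$, and depends only on the residual $F_x$. Distinct residuals give disjoint sets. Moreover, $f_s(K_x)\subseteq K_{xs}$.

### 4.2 Analysis of tanh dynamics

The *cross-ratio* of a strictly monotone quadruple $\xi=\langle\xi_1,\xi_2,\xi_3,\xi_4\rangle$ is the positive number
$$R(\xi)=\frac{(\xi_4-\xi_1)(\xi_3-\xi_2)}{(\xi_2-\xi_1)(\xi_4-\xi_3)}.$$
It is classical that maps with negative Schwarzian derivative expand cross-ratios (de Melo and van Strien 1993). We need an expansion factor that does not depend on the input of the neuron. Let $S(t)=\sinh(t)/t$, with $S(0)=1$.

**Proposition 2.** *Let $w\ne0$, $v\in\mathbb R$, and $\xi'_j=\tanh(w\xi_j+v)$. Then*
$$R(\xi')\ \ge\ S\big(w(\xi_3-\xi_2)\big)^2R(\xi)\ >\ R(\xi).$$

*Proof.* Let $t_j=|w(\xi_{j+1}-\xi_j)|$. Apply the identity
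$$\tanh A-\tanh B=\frac{\sinh(A-B)}{\cosh A\cosh B}$$
to the four differences in $R(\xi')$. The cosh factors cancel, leaving
$$\frac{R(\xi')}{R(\xi)}=\frac{S(t_1+t_2+t_3)\,S(t_2)}{S(t_1)\,S(t_3)}.$$
The function $\log S$ vanishes at $0$, and its second derivative $t^{-2}-\sinh^{-2}t$ is positive for $t>0$. It is therefore superadditive on $[0,\infty)$. Hence $S(t_1+t_2+t_3)\ge S(t_1)S(t_2)S(t_3)$, and the claim follows since $S(t_2)>1$. ∎

### 4.3 Limit transformations

We give the set $K^K$ of all maps from $K$ to $K$ the topology of pointwise convergence. It is compact and Hausdorff. For a set $W$ of non-empty strings that is closed under concatenation, let $E(W)$ be the closure of $\{f_s\mid s\in W\}$ in $K^K$. Let $E=E(\Sigma^+)$.

The map $p\mapsto p\circ p'$ is continuous for every $p'$. The map $p'\mapsto f_s\circ p'$ is continuous for every $s$. The second fact gives $f_s\circ p'\in E(W)$ for $s\in W$ and $p'\in E(W)$. The first then shows that $E(W)$ is closed under composition. Its elements are triangular, but they need not be continuous.

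We use the following standard result (Hindman and Strauss 1998, Theorem 2.5).

**Lemma 1 (Ellis–Numakura).** *Let $I$ be a non-empty compact Hausdorff space with an associative product such that $p\mapsto pp'$ is continuous for every $p'\in I$. Then some $p\in I$ satisfies $pp=p$.*

The next proposition does not use the margin.

**Proposition 3.** *Let $p\in E$ and $1\le i\le n$. Among the fixpoints of $p$ with given first $i-1$ coordinates, the $i$-th coordinate takes at most three values. In particular, $p$ has at most $3^n$ fixpoints.*

*Proof.* Suppose that fixpoints $z^1,\dots,z^4$ agree on the first $i-1$ coordinates and have $i$-th coordinates $\xi_1<\dots<\xi_4$. Since $p\in E$, there are non-empty strings $s_k$ with $f_{s_k}(z^j)\to z^j$ for all four $j$. The same fibre map $g_k$ of $f_{s_k}$ applies to the four points, and $g_k(\xi_j)\to\xi_j$.

If $w_i=0$, then every $g_k$ is constant, which is a contradiction. Otherwise we apply Proposition 2. The first letter of $s_k$ multiplies the cross-ratio by at least $S(w_i(\xi_3-\xi_2))^2>1$, a factor independent of $k$. No later letter decreases it. Yet the cross-ratio of the images tends to $R(\xi)$, which is again a contradiction. ∎

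**Proposition 4.** *If $F$ has local identities on $P$, then some $p\in E$ satisfies $p\circ p=p$ and $p(K_x)\subseteq K_x$ for every $x\in P$.*

*Proof.* Let $I$ be the set of all $p\in E$ that satisfy the inclusions. It is closed under composition. It is also the intersection of the closed sets
$$I_{x,y,z}=\{p\in E\mid o(f_y(p(z)))=F(xy)\},\qquad x\in P,\ y\in\Sigma^*,\ z\in K_x .$$
Given finitely many of these sets, choose $e$ as in Definition 3 for their pairs $(x,y)$. Then $o(f_y(f_e(z)))=F(xey)=F(xy)$, so $f_e$ belongs to all of them. By compactness, $I$ is non-empty and compact. Lemma 1 now applies. ∎

Let $p$ be as in Proposition 4, and let $Q=p(K)$. Since $p$ is idempotent, $Q$ is its set of fixpoints, and so $|Q|\le3^n$. Every $K_x$ with $x\in P$ meets $Q$. This proves the first part of Theorem 2.

### 4.4 Construction of the semiautomata cascade

Now let $P=\Sigma^*$. Consider the automaton with states $Q$, initial state $p(z^{\rm init})$, output function $o$, and transformations
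$$\tau_\sigma=p\circ f_\sigma .$$
By induction on $|x|$, its state after reading $x$ lies in $K_x$. Hence it implements $F$.

For $z\in Q$, let $d_i(z)$ be the rank of $z_i$, in increasing order, in the set
$$\{z'_i\mid z'\in Q,\ z'_{<i}=z_{<i}\}.$$
Proposition 3 gives $d_i(z)\in\{1,2,3\}$. By induction on $i$, the tuples $z_{\le i}$ and $d(z)_{\le i}$ determine each other. As $\tau_\sigma$ is triangular, the equation
$$\delta_i\big(\sigma,d(z)_{\le i}\big)=d_i(\tau_\sigma(z))$$
defines $\delta_i$ on all tuples of digits that occur.

It remains to make $\delta_i$ total. If a prefix $d_{<i}$ occurs, the digits that follow it form an initial segment $\{1,\dots,r\}$. We give each larger digit the same successor as $r$. If the prefix does not occur, we leave $d_i$ unchanged. The result is a cascade that contains a copy of the automaton above, and so it implements $F$. Since ranks preserve order, the cascade is monotone whenever all the $\tau_\sigma$ are.

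If the weights are positive, every element of $E$ is monotone, and we are done.

Suppose instead that $F$ has an identity string $e$ of odd length. By Lemma 1, choose an idempotent $p\in E(\{e^{2k}\mid k\ge1\})$. It is monotone. It preserves every $K_x$, because $K_x$ is closed and preserved by $f_e$. Repeat the construction with this $p$ and with $\tau_\sigma=p\circ f_{\sigma e}$. These maps send $K_x$ into $K_{x\sigma e}=K_{x\sigma}$, and they are monotone since $|\sigma e|$ is even. This completes the proof of Theorem 2. ∎

## 5 Proof of Theorem 3

Knorozova and Ronca show that the state converges under a repeated letter. We prove a polynomial rate of convergence under a repeated string, and then compare it with the margin.

### 5.1 Convergence results

**Proposition 5.** *Let $g$ be a fibre map of $f_u$ for a non-empty string $u$. Its set $Z$ of fixpoints is a finite non-empty subset of $(-1,1)$. Moreover, there is $c>0$ such that $|g(\xi)-\xi|\ge c\operatorname{dist}(\xi,Z)^3$ for all $\xi\in[-1,1]$.*

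*Proof.* The claim is clear if the recurrent weight $w$ is zero. Otherwise, $g$ has a fixpoint because it maps $\mathbb R$ continuously into $(-1,1)$, and it has at most three by Proposition 2.

The Schwarzian derivative $\mathcal Sg=g'''/g'-\frac32(g''/g')^2$ obeys the chain rule
$$\mathcal S(g_1\circ g_2)=(\mathcal Sg_1\circ g_2)\,(g_2')^2+\mathcal Sg_2 .$$
It equals $-2w^2$ for $\tanh(w\xi+v)$, so $\mathcal Sg<0$ everywhere. At a zero of $g(\xi)-\xi$ of multiplicity at least four, we would have $g'=1$ and $g''=g'''=0$, and hence $\mathcal Sg=0$. So all zeros have multiplicity at most three. This gives the bound near $Z$, and compactness gives it elsewhere. ∎

**Proposition 6.** *Let $g$ be as in Proposition 5 and non-decreasing. Let $\xi_k\in[-1,1]$ satisfy $\xi_{k+1}=g(\xi_k)+r_k$, where $|r_k|\le Ck^{-a}$ and $0<a\le3/2$. Then $|\xi_k-\xi^*|=O(k^{-a/3})$ for some $\xi^*\in Z$.*

*Proof.* Choose $A>0$ with $cA^3>A+2C$, and let $\rho_k=Ak^{-a/3}$. Fix a point $\zeta\in Z$ and a sign, and consider the barrier $b_k=\zeta\pm\rho_k$.

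For large $k$, the number $g(b_k)-b_k$ has constant sign and absolute value at least $cA^3k^{-a}$. Also, $|b_{k+1}-b_k|\le Ak^{-1-a/3}\le Ak^{-a}$. Therefore $g(b_k)+r_k-b_{k+1}$ eventually has a constant non-zero sign. If this sign is positive, then $\xi_k\ge b_k$ implies $\xi_{k+1}>b_{k+1}$. If it is negative, then $\xi_k\le b_k$ implies $\xi_{k+1}<b_{k+1}$. In either case, $\xi_k$ eventually stays on one side of the barrier.

Applying this to all barriers leaves two cases. In the first, $|\xi_k-\zeta|<\rho_k$ for one $\zeta\in Z$ and all large $k$, as required.

In the second, $\xi_k$ eventually stays in one component of $\mathbb R\setminus Z$, at distance $\Delta_k\ge\rho_k$ from $Z$. Then $g(\xi_k)-\xi_k$ has constant sign, and its absolute value is at least $c\Delta_k^3\ge2|r_k|$. So $\xi_k$ is eventually monotone, with steps of size at least $c\Delta_k^3/2$. Its limit $\xi^*$ is in $Z$ because $r_k\to0$. For large $k$ we thus have $\Delta_k=|\xi_k-\xi^*|$ and
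$$0<\Delta_{k+1}\le\Delta_k(1-c\Delta_k^2/2).$$
This gives $\Delta_{k+1}^{-2}\ge\Delta_k^{-2}+c$. Hence $\Delta_k=O(k^{-1/2})=O(k^{-a/3})$. ∎

**Proposition 7.** *Let $u$ be a non-empty string such that $f_u$ is monotone. For every $z\in K$, there is a fixpoint $z^*\in K$ of $f_u$ with $\|f_u^k(z)-z^*\|=O(k^{-\alpha_n})$.*

*Proof.* We show by induction that the first $i$ coordinates converge at rate $O(k^{-\alpha_i})$. The case $i=0$, where $\alpha_0=3/2$, is vacuous.

For $i\ge1$, let $g$ be the fibre map of $f_u$ at the limit of the first $i-1$ coordinates. Since $f_u$ is Lipschitz on $[-1,1]^n$, the $i$-th coordinate satisfies $\xi_{k+1}=g(\xi_k)+O(k^{-\alpha_{i-1}})$. Proposition 6 gives the exponent $\alpha_{i-1}/3=\alpha_i$. The limit is a fixpoint by continuity. ∎

### 5.2 Comparison with the margin

Let $e$ be an identity string of even length, obtained by squaring one if necessary. By Proposition 7, for every string $x$ the states after $xe^k$ converge to a fixpoint $\pi(x)\in K$ of $f_e$. By Proposition 3, there are at most $3^n$ such points. It thus suffices to show that $\pi(x)=\pi(x')$ implies $F_x=F_{x'}$.

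Suppose that $\pi(x)=\pi(x')$ but $F(xy)\ne F(x'y)$. Then $F(xe^ky)\ne F(x'e^ky)$ for every $k$. Since $h\circ f_y$ is Lipschitz on $K$,
$$\|N(xe^ky)-N(x'e^ky)\|=O(k^{-\alpha_n}).$$
For large $T$, take the largest $k$ for which both strings have length at most $T$. Then $k=\Theta(T)$, so $\mu(T)=O(T^{-\alpha_n})$, contrary to the hypothesis.

Now assume the sign condition, and let $M=3^n$. Suppose that $F(xu^My)\ne F(xu^{M+1}y)$ for some strings $x,u,y$. We may assume that $f_u$ is monotone, by appending an identity string of odd length to $u$ if necessary.

The residuals $F_{xu^k}$ are periodic in $k$ from $k=M$ onwards. Hence $F(xu^ky)\ne F(xu^{k+1}y)$ for all $k$ in an infinite arithmetic progression. By Proposition 7, the outputs on these two strings differ by $O(k^{-\alpha_n})$. Taking the largest such $k$ with $|xu^{k+1}y|\le T$ again gives $\mu(T)=O(T^{-\alpha_n})$. Therefore $F$ is aperiodic. ∎

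## 6 Proofs of Theorems 5 and 6

### 6.1 One neuron with constant margin

The neuron stores $k$ in its distance from an attracting fixpoint. The letter $b$ moves this fixpoint onto a repelling one, where the distance grows back.

The function $s^2\cosh s-\sinh^2s$ is positive at $s=1$ and negative at $s=3$. Let $s\in(1,3)$ be a zero, and set
$$q=\tanh s,\qquad w=s/q>1,\qquad g(\xi)=\tanh(w\xi).$$
Then $g(q)=q$, and $\xi<g(\xi)<q$ for $0<\xi<q$. Moreover,
$$w^3g'(q)=\frac{s^4\cosh^2s}{\sinh^4s}=1 .$$

Let $f_a(\xi)=g(\xi)$ and $f_b(\xi)=g(\xi-q)$. The initial state is $q-\delta$ for a small $\delta>0$, and the output is the state. The implied constants below are independent of $k$, $m$, and $\delta$.

Let $d_k=q-g^k(q-\delta)$. We have $0<d_k\le\delta$ and $d_{k+1}=w^{-3}d_k(1+O(d_k))$. For small $\delta$ the sequence decays geometrically, so $\sum_kd_k=O(\delta)$. It follows that
$$d_k=\delta w^{-3k}(1+O(\delta)).$$

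The state after $a^kba^m$ is $-g^{m+1}(d_k)$. For $\xi\ge0$, we have $g(\xi)\le w\xi$ and $g(\xi)=w\xi(1+O(\xi^2))$. Since $\sum_{i\le3k+1}(w^id_k)^2=O(\delta^2)$, we obtain
$$g^{m+1}(d_k)=\delta w^{m+1-3k}(1+O(\delta))\qquad\text{for }0\le m\le3k+1 .$$
The left-hand side is increasing in $m$ for all $m\ge0$.

The state is negative after the first $b$. A second $b$ therefore takes it below $g(-q)=-q$, and both letters keep it there. This accounts for all strings:

| Input | State |
|---|---|
| no letter $b$ | positive |
| $a^kba^m$ with $m<3k$ | at least $-\delta(1+O(\delta))$ |
| $a^kba^{3k}$ | $-\delta w(1+O(\delta))$ |
| $a^kba^m$ with $m>3k$ | at most $-\delta w^2(1+O(\delta))$ |
| two or more letters $b$ | below $-q$ |

For a sufficiently small fixed $\delta$, the third row is at positive distance from all the others. This proves Theorem 5. ∎

### 6.2 Polynomial margin with an identity letter

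Fix $J$, and let $\varepsilon=2^{1-J}$. For an input $\sigma_1\sigma_2\dots$, let $D_t=\sum_{i\le t}d(\sigma_i)$, where $d(a)=1$, $d(b)=-1$, and $d(e)=0$. Call an input *well-formed* if no $a$ occurs after a $b$. A string of length $t$ is in $L$ exactly when it is well-formed and $D_t\le0$.

One neuron will store the counter at scale $t^{-2}$, where the errors caused by tanh are summable. Each of $J$ further neurons will track the square root of the signal before it, ending at scale $t^{-\varepsilon}$. Implied constants depend only on $J$.

**Bits.** The neuron $\xi\mapsto\tanh(2\xi+4v)$ stores a bit in $[-1,-0.9]\cup[0.9,1]$. The inputs $v=1$, $v=-1$, and $v=0$ set, reset, and preserve it. The bit is read exactly as $\mathrm{ReLU}(\xi+\frac12)-\mathrm{ReLU}(\xi-\frac12)$.

Three such neurons store the last letter, with the convention $\sigma_0=e$. Two more record whether a $b$ has occurred and whether an $a$ has occurred after it. For a bit $\gamma$ and $|r|\le H$, we have
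$$\gamma r=\mathrm{ReLU}(r-H(1-\gamma))-\mathrm{ReLU}(-r-H(1-\gamma)).$$
So a feedforward network can select exactly among finitely many bounded expressions, according to the stored bits and the current letter.

**Operating points.** All remaining neurons have weight $w=2^{2^J+1}$. Define the increasing functions
$$\varphi_\theta(r)=\tanh(\theta+wr)-\tanh\theta .$$
For $0<m<w$, let $\theta_m>0$ satisfy $w\operatorname{sech}^2\theta_m=m$, and let $\kappa_m=w\tanh\theta_m$. We will use finitely many values of $m$. For small $\nu$ and $r$, Taylor expansion gives
$$\varphi_{\theta_m+\nu}(r)=m\big(1-2\nu\tanh\theta_m+O(\nu^2)\big)\big(r-\kappa_mr^2+O(|\nu|r^2+|r|^3)\big).\tag{1}$$

**Clock.** One neuron ignores the input and follows $\xi_{t+1}=\tanh(\theta_1+w(\xi_t-\tanh\theta_1))$. Let $c_t=\kappa_1(\xi_t-\tanh\theta_1)$. By (1), we have $c_{t+1}=c_t-c_t^2+O(c_t^3)$. We start from a small $c_0>0$. Then $c_t$ stays positive, and
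$$c_t-c_{t+1}\ge c_t^2/2,\qquad c_t\ge(c_0^{-1}+2t)^{-1}.\tag{2}$$
The second bound holds because $c_{t+1}^{-1}-c_t^{-1}=1+O(c_t)\le2$.

**Chain.** Next come neurons indexed by $j=J,J-1,\dots,0$, in this order, with states $\xi_{j,t}$. Define
$$m_{j,t}=2^{-2^jd(\sigma_t)},\qquad \vartheta_{j,t}=\theta_{m_{j,t}}+\frac{2^j\varepsilon\,c_t}{2\tanh\theta_{m_{j,t}}},\qquad r_{j,t}=\xi_{j,t}-\tanh\vartheta_{j,t},$$
and let $r_{J+1,t}=0$. At step $t+1$, writing $m=m_{j,t+1}$, neuron $j$ receives the input
$$\vartheta_{j,t+1}-w\tanh\vartheta_{j,t}+w\kappa_m\,r_{j+1,t}.$$
For each pair $(\sigma_t,\sigma_{t+1})$, this is a bounded expression in the states of the clock and of neuron $j+1$, built from affine maps and tanh. It is therefore a valid input function. It yields
$$r_{j,t+1}=\varphi_{\vartheta_{j,t+1}}\big(r_{j,t}+\kappa_m\,r_{j+1,t}\big).\tag{3}$$

The intended value of $r_{j,t}$ is
$$\zeta_{j,t}=\big(2^{-\max(D_t,0)}\,c_t^{\varepsilon}\big)^{2^j},$$
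and we initialise $r_{j,0}=\zeta_{j,0}$. Note that $\zeta_{j+1,t}=\zeta_{j,t}^2$, that $\zeta_{j,t}\le c_0^\varepsilon$, and that $\zeta_{J,t}\le c_t^2$.

**Proposition 8.** *If $c_0$ is small enough, then on every well-formed input $r_{j,t}\ge0.9\,\zeta_{j,t}$ for all $0\le j\le J$ and all $t$. If also $D_t\ge0$, then $r_{j,t}\le1.1\,\zeta_{j,t}$.*

*Proof.* Write $m=m_{j,t+1}$, $\zeta=\zeta_{j,t}$, and $\zeta'=m\,(c_{t+1}/c_t)^{2^j\varepsilon}\zeta$. The clock satisfies $(c_{t+1}/c_t)^{2^j\varepsilon}=1-2^j\varepsilon c_{t+1}+O(c_t^2)$. Hence (1) gives, uniformly for $A,B\in[0,2]$,
$$\varphi_{\vartheta_{j,t+1}}(A\zeta+\kappa_mB\zeta^2)=\zeta'\,\big[A+\kappa_m(B-A^2)\zeta+O(\zeta^2+c_t^2)\big].\tag{4}$$

Let $\eta\in[1/20,1/10]$ and $A=1\pm\eta$. If $j<J$, take $B=A$. Then $B-A^2$ has the sign opposite to that of $A-1$, and its absolute value is at least $1/25$. For small $c_0$, the term $\kappa_m(B-A^2)\zeta$ therefore dominates the error $O(\zeta^2)$. If $j=J$, take $B=0$. The bracket in (4) is then $A+O(c_t^2)$, since $\zeta\le c_t^2$.

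In both cases there is a constant $C$, independent of $\eta$ and $c_0$, with the following property. The bracket is at least $1-\eta-Cc_t^2$ for $A=1-\eta$, and at most $1+\eta+Cc_t^2$ for $A=1+\eta$.

Set $\eta_t=1/10-2Cc_t$. For small $c_0$ it lies in $[1/20,1/10]$, and (2) gives $\eta_{t+1}\ge\eta_t+Cc_t^2$. We show by induction on $t$, for all $j$ at once, that
$$r_{j,t}\ge(1-\eta_t)\zeta_{j,t},\qquad\text{and}\qquad r_{j,t}\le(1+\eta_t)\zeta_{j,t}\ \text{ if }D_t\ge0 .$$
This holds at $t=0$. The right-hand side of (3) is increasing in both $r_{j,t}$ and $r_{j+1,t}$. So the inductive hypothesis gives $r_{j,t+1}\ge(1-\eta_{t+1})\zeta'$, and it gives $r_{j,t+1}\le(1+\eta_{t+1})\zeta'$ if $D_t\ge0$.

If $D_{t+1}\ge0$, well-formedness implies $D_t\ge0$. Then $\zeta'=\zeta_{j,t+1}$, and both bounds follow. If $D_{t+1}<0$, then $D_t\le0$ and $\sigma_{t+1}\ne a$. Thus $m\ge1$ and $\zeta'\ge\zeta_{j,t+1}$, and the lower bound follows. ∎

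**Output.** We add a second chain that treats every letter as $e$. By Proposition 8, its last signal satisfies $0.9\,c_t^\varepsilon\le\hat r_{0,t}\le1.1\,c_t^\varepsilon$. The output of the network is
$$r_{0,t}-\tfrac34\hat r_{0,t}-5\gamma_t,$$
where $\gamma_t$ is the bit indicating that the input is not well-formed. There are three cases.

- If the input is not well-formed, the output is negative, since both signals lie in $[-2,2]$.
- If it is well-formed and $D_t\ge1$, the output is at most $(0.55-0.675)\,c_t^\varepsilon<0$.
- If it is well-formed and $D_t\le0$, the output is at least $(0.9-0.825)\,c_t^\varepsilon$.

Thus the network recognises $L$, and (2) gives $\mu(T)\ge0.075\,c_T^\varepsilon=\Omega(T^{-\varepsilon})$. It has five bits, one clock, and two chains of $J+1$ neurons, all with positive weights. This proves Theorem 6. ∎

## 7 Related Work

The closest work is that of Knorozova and Ronca (2024b). The idea of replacing a neuron by its at most three fixpoints is theirs, as is the use of convergence under repeated inputs. The flip-flop neurons of Section 6.2 follow Knorozova and Ronca (2024a).

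Enveloping semigroups come from topological dynamics, and Steinberg (2013) proposed them as a tool for languages recognised by compact automata. The Schwarzian derivative and cross-ratios are standard in one-dimensional dynamics (Singer 1978; de Melo and van Strien 1993). Jäger (2003) used them to bound by three the number of invariant graphs of quasiperiodically forced monotone interval maps, a result analogous to Proposition 3.

Counting by matching a contraction rate with an expansion rate was described for recurrent networks by Rodriguez, Wiles, and Elman (1999). Theorem 5 realises this mechanism in a single tanh neuron, with a margin that is uniform over all strings.

Constant margin is the analogue of the isolated cut-point of Rabin (1963). It constrains only the outputs. Tolerance to noise in the state is a stronger requirement, and it forces regularity for general bounded networks (Casey 1996; Maass and Orponen 1998). Recent expressivity results under finite precision or robustness include those of Sarrof, Veitsman, and Hahn (2024), Dankowiakowski and Ronca (2025), and Nowak, Cotterell, and Boumasmoud (2026). Our results concern exact real dynamics, and our non-regular constructions rely on exact weights.

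## 8 Conclusions and Future Work

We have shown that RNC₊ remains confined to the star-free languages when the identity letter is replaced by local identities. Given an identity string, the same is true for every subpolynomial margin, and it fails at every polynomial rate. Without any hypothesis on the language, it fails for a single neuron.

Three questions remain open. The first is to characterise all the non-regular languages recognised with constant margin. Theorem 5 and Example 3 show that very similar languages lie on opposite sides of this boundary. The second is whether Theorem 3 extends from identity strings to local identities. The third is to determine the leading constant in Corollary 1.

## References

Casey, M. 1996. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation* 8(6).

Dankowiakowski, A., and Ronca, A. 2025. Metric automata theory: A unifying theory of RNNs. In *NeurIPS*.

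de Melo, W., and van Strien, S. 1993. *One-Dimensional Dynamics*. Springer.

Fahlman, S. E. 1990. The recurrent cascade-correlation architecture. In *NIPS*.

Giles, C. L.; Chen, D.; Sun, G.-Z.; Chen, H.-H.; Lee, Y.-C.; and Goudreau, M. W. 1995. Constructive learning of recurrent neural networks: Limitations of recurrent cascade correlation and a simple solution. *IEEE Transactions on Neural Networks* 6(4).

Hindman, N., and Strauss, D. 1998. *Algebra in the Stone–Čech Compactification*. De Gruyter.

Jäger, T. H. 2003. Quasiperiodically forced interval maps with negative Schwarzian derivative. *Nonlinearity* 16(4).

Knorozova, N. A., and Ronca, A. 2024a. On the expressivity of recurrent neural cascades. In *AAAI*. arXiv:2312.09048.

Knorozova, N. A., and Ronca, A. 2024b. On the expressivity of recurrent neural cascades with identity. In *KR*. arXiv:2405.11657.

Maass, W., and Orponen, P. 1998. On the effect of analog noise in discrete-time analog computations. *Neural Computation* 10(5).

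Nowak, F.; Cotterell, R.; and Boumasmoud, R. 2026. An algebraic view of the expressivity of recurrent language models. In *ICML*. arXiv:2606.01765.

Rabin, M. O. 1963. Probabilistic automata. *Information and Control* 6(3).

Rodriguez, P.; Wiles, J.; and Elman, J. L. 1999. A recurrent neural network that learns to count. *Connection Science* 11(1).

Sarrof, Y.; Veitsman, Y.; and Hahn, M. 2024. The expressive capacity of state space models: A formal language perspective. In *NeurIPS*. arXiv:2405.17394.

Schützenberger, M. P. 1965. On finite monoids having only trivial subgroups. *Information and Control* 8(2).

Singer, D. 1978. Stable orbits and bifurcation of maps of the interval. *SIAM Journal on Applied Mathematics* 35(2).

Steinberg, B. 2013. Topological dynamics and recognition of languages. arXiv:1306.1468.
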